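\documentclass{amsart}
\usepackage{amssymb,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\ep}{\varepsilon}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\title[Noisy Curve Recovery at Every Noise Level]{The Sample Complexity of Noisy Curve Recovery at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of a curve in $\bbR^d$ from unordered samples with Gaussian noise of covariance $\sigma^2I$. Our curves include the piecewise linear curves with well-conditioned edges, such as high dimensional random walks. We show that the number of samples needed for Hausdorff accuracy $\ep$ is
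\[\ep^{-2}+d\sigma^2\ep^{-4}+d\min(\sigma^6,\sigma^4)\,\ep^{-8}+\sigma^6\ep^{-10},\]
up to logarithms and an arbitrarily small power of $\ep$. The formula holds for every $\sigma\geq0$ and for accuracies down to nearly the length of one segment, and it does not involve the number of segments. It locates the phase transitions between low and high noise, a question raised by Lo and Khoo. The upper bound is attained in polynomial time, with no initial guess, by an algorithm that uses third moments to localize the curve one scale at a time.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\subsection{Motivation and Related Work}
Lo and Khoo \cite{LK} study the recovery of a piecewise linear (PWL) curve with $M\leq d$ segments from a Gaussian point cloud around it. When the noise is small, they trace through the cloud with local principal components. When it is large, they prove that order $\sigma^6$ samples are necessary, show that the third moment determines a generic curve locally, and propose a heuristic algorithm. They close by asking for algorithmic guarantees, for results on curves that are not PWL, and for the phase transition between the two noise regimes.

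The exponent $6$ comes from fixing the curve and sending $\sigma$ to infinity. The same limit governs multireference alignment \cite{PWBRS,BNR}, and a general parametric theory of it is developed in \cite{BBE}. The limit hides a constant that depends on $M$ and $d$. It therefore does not tell us where high noise begins, or whether a curve with very many segments can be recovered at reasonable cost. Results that follow the dimension are known for multireference alignment \cite{RBO} and for Gaussian mixtures with a fixed number of components \cite{DWYZ}.

The nonparametric literature suggests that the cost should be enormous. Manifold estimation under Gaussian noise has logarithmic minimax rates \cite{GPVW}, as does support estimation under unknown noise \cite{CGL}. The large noise algorithm of \cite{FILN} uses a number of samples exponential in $(\sigma/\ep)^2$. We show that once the independence of the edges in \cite{LK} is made quantitative, the rate is polynomial, uniformly in $M$. We then find its exponents at every noise level.

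Our algorithm draws on several familiar ideas. Moments define multiplication operators whose eigenvalues locate the atoms of a measure; this underlies Gauss quadrature \cite{GW} and the spectral methods for finite mixtures \cite{HK,AGHKT}. Eigenspaces are split recursively, in order to save samples, in \cite{VX}. Multiscale local principal components are studied in \cite{LMR}. A curve has a continuum of mixture components, so there are no eigenvalue gaps to rely on and the operators multiply only approximately. Our main task is to control that error across all scales. The lower bound uses the moment expansion of the $\chi^2$ divergence from \cite{BNR,PWBRS,LK}.

\subsection{Problem Formulation and Main Result}
Let $C$ be a curve from $[0,1]$ to the unit ball of $\bbR^d$, with image $\Gamma$. We observe
\begin{equation}
y^{(j)}=C(\tau^{(j)})+\sigma\xi^{(j)},\qquad j=1,\dots,N,
\end{equation}
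where the $\tau^{(j)}$ are uniform on $[0,1]$, the $\xi^{(j)}$ are standard Gaussian vectors, all are independent, and $\sigma$ is known. The goal is to estimate $\Gamma$ in the Hausdorff distance $d_H$.

\begin{defn}
An absolutely continuous curve $C$ in the unit ball is \emph{$(K,M)$-regular} if the following hold.
\begin{enumerate}
\item $\int_0^1\inner{e}{C'(t)}^2\,dt\leq K^2$ for every unit vector $e$.
\item There are times $0=t_0<\dots<t_M=1$, with gaps at most $K/M$, for which the normalized chords
\[v_j=\frac{C(t_j)-C(t_{j-1})}{\sqrt{t_j-t_{j-1}}}\]
satisfy $\|\sum_j\theta_jv_j\|\geq\|\theta\|/K$ for all $\theta\in\bbR^M$.
\end{enumerate}
\end{defn}
For a PWL curve with vertices $C(t_j)$, the two inequalities say that the matrix of normalized edges has its singular values in $[1/K,K]$. In particular $d\geq M$, and a typical segment has length of order $M^{-1/2}$. Define
\begin{equation}
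\Psi(\ep,\sigma,d)=\frac1{\ep^2}+\frac{d\sigma^2}{\ep^4}+\frac{d\min(\sigma^6,\sigma^4)}{\ep^8}+\frac{\sigma^6}{\ep^{10}}.
\end{equation}

\begin{thm}\label{thm:main}
The following hold for every $\sigma\geq0$.
\begin{enumerate}
\item[(a)] There are universal constants $K_0,c,\ep_0>0$ with this property. Let $\ep\leq\ep_0$, $M\geq\ep^{-2}$ and $d\geq3M/2$. Suppose that an estimator has Hausdorff error at most $\ep$, with probability at least $2/3$, on every constant speed $(K_0,M)$-regular PWL curve with $M$ segments. Then $N\geq c\,\Psi(\ep,\sigma,d)$.
\item[(b)] For every $K\geq1$ and $\gamma\in(0,1)$ there are $B,\ep_1>0$, depending only on $K$ and $\gamma$, with this property. Let $\ep\leq\ep_1$, $M\geq\ep^{-2-\gamma}$ and
\begin{equation}\label{eqn:N}
N\geq B\,\ep^{-\gamma}\,\Psi(\ep,\sigma,d)\log^{11}N.
\end{equation}
For every $(K,M)$-regular curve, Algorithm \ref{alg:full} returns a finite set within Hausdorff distance $\ep$ of $\Gamma$ with probability at least $1-1/N$.
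\end{enumerate}
\end{thm}
The algorithm does not need to know $M$. For fixed $K$ and $\gamma$, it consists of $\mathrm{poly}(N,d)$ arithmetic operations, eigendecompositions and convex feasibility problems of polynomial size. Since $d\geq\ep^{-2}$, there are five phases.
\begin{center}
\begin{tabular}{lll}
\toprule
noise level & samples & limiting step\\
\midrule
$\sigma\leq\ep/\sqrt d$ & $\ep^{-2}$ & visiting every part of the curve\\
$\ep/\sqrt d\leq\sigma\leq\ep$ & $d\sigma^2\ep^{-4}$ & local moments at radius $\ep$\\
$\ep\leq\sigma\leq1$ & $d\sigma^6\ep^{-8}$ & local second moments at radius $\sigma$\\
$1\leq\sigma\leq\ep\sqrt d$ & $d\sigma^4\ep^{-8}$ & the global second moment\\
$\ep\sqrt d\leq\sigma$ & $\sigma^6\ep^{-10}$ & the global third moment\\
\bottomrule
\end{tabular}
\end{center}
The exponent of $\sigma$ thus runs through $0,2,6,4,6$. In the last phase, the optimal error is $(\sigma^6/N)^{1/10}$ up to the factors in (\ref{eqn:N}).

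\subsection{Paper Outline}
In \S\ref{sec:curves} we give examples and basic properties of regular curves. We prove Theorem \ref{thm:main}(a) in \S\ref{sec:lower}. In \S\ref{sec:local} we show how third moments isolate a short arc, and in \S\ref{sec:algo} we use this to prove Theorem \ref{thm:main}(b). The concentration estimates are in Appendix \ref{sec:conc}.

\subsection{Notation}
An affine function $u$ on $\bbR^d$ has constant gradient $\nabla u$, and we also write $u$ for the function $u\circ C$ on $[0,1]$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to Lebesgue measure on $[0,1]$, and $H^1$ is the space of absolutely continuous $g$ with $\|g'\|_2<\infty$. The $k$th moment tensor of a law $\alpha$ is $m_k(\alpha)$, and tensors carry the Frobenius norm. Constants hidden by $\lesssim$ and $O(\cdot)$ depend only on $K$. Those hidden by $\lesssim_R$ may also depend on a scale ratio $R=R(K,\gamma)$. The notation $o(\cdot)$ refers to $\ep\to0$ with $K$ and $\gamma$ fixed, uniformly in everything else.

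\section{Regular Curves and their Moments}\label{sec:curves}
The experiments in \cite{LK} use walks with $M$ uniformly random directions, step lengths in $[1,2]$, and $d=3M/2$. By the bounds on extreme singular values of Gaussian matrices \cite{DS}, such a walk, scaled by a small multiple of $M^{-1/2}$, is $(K,M)$-regular for a universal $K$ with probability $1-e^{-\Omega(M)}$. Suppose the noise level before scaling is $\sigma_0$. Then at the accuracy of one segment, $\Psi$ has order $M+M^2(\sigma_0^2+\sigma_0^6)$.

Regular curves need not be PWL. A smooth example is a small multiple of
\[t\mapsto\big(t,(j^{-1}e^{2\pi\mathrm ijt})_{1\leq j\leq M/2}\big),\]
or its image under any well-conditioned linear contraction.

We use regularity mainly through the next lemma.

\begin{lem}\label{lem:basic}
Let $C$ be $(K,M)$-regular.
\begin{enumerate}
\item $\|C(t)-C(t')\|\leq K|t-t'|^{1/2}$ and $|t-t'|\lesssim\|C(t)-C(t')\|^2+1/M$.
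\item For every $g\in H^1$ there is an affine $u_g$ that agrees with $g$ at $t_0,\dots,t_M$ and satisfies
\[\|\nabla u_g\|\leq K\|g'\|_2,\qquad\|u_g-g\|_\infty\lesssim\|g'\|_2/\sqrt M.\]
\end{enumerate}
\end{lem}
\begin{proof}
The first bound in (1) follows from Cauchy--Schwarz. The chord condition gives $\|C(t_b)-C(t_a)\|\geq|t_b-t_a|^{1/2}/K$, and moving $t$ and $t'$ to the nearest $t_j$ gives the second bound.

For (2), we solve
\[\inner{\nabla u_g}{v_j}=\frac{g(t_j)-g(t_{j-1})}{\sqrt{t_j-t_{j-1}}},\qquad j=1,\dots,M.\]
The vector on the right has norm at most $\|g'\|_2$, so there is a solution of norm at most $K\|g'\|_2$. Choose the constant term so that $u_g$ agrees with $g$ at $t_0$. Then $u_g-g$ vanishes at every $t_j$, and $\|(u_g-g)'\|_2\lesssim\|g'\|_2$.
\end{proof}

Affine functions can therefore imitate any function of the hidden time, down to resolution $1/M$. For affine $f,u,v$, the first three moments determine $\int uv$ and $\int fuv$. These two forms give the operator of multiplication by $f$, compressed to the affine functions. Applying a cutoff function $h$ to that operator should approximate multiplication by $h(f)$, which can isolate a short arc even when no individual sample can be located. We make this precise in \S\ref{sec:local}.

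\section{The Sample Complexity Lower Bound}\label{sec:lower}
All constants in this section are universal. Let $n=\lfloor c_0\ep^{-2}\rfloor$, where $c_0\leq1/8$ is a small constant, so that $8n\leq M$. We will rotate the frequencies between $n$ and $2n$ and leave the rest of the curve in place.

For $1\leq j\leq M/2$, let $e_j$ be the PWL interpolant of $e^{2\pi\mathrm ijt}$ at the multiples of $1/M$. It takes values in $\mathbb C=\bbR^2$, or in $\bbR$ if $j=M/2$, and $1/3\leq\|e_j\|_2^2\leq1$. Put $a_j=1/(n\|e_j\|_2)$ for $n<j\leq2n$, and $a_j=1/j$ otherwise. Define
\[C(t)=b\,\big(t,(a_je_j(t))_j\big)\in\bbR^M,\]
where $b$ is a constant small enough that $\|C(t)\|\leq1/3$. All edges have the same length. The matrix of normalized edges is the real discrete Fourier matrix, with columns scaled to have norms of order one. Hence $C$ has constant speed and is $(K_0,M)$-regular.

Write $C=(C_0,C_1)$, where $C_1\in\bbR^{2n}$ holds the coordinates with $n<j\leq2n$. The Fourier series of $e_j$ is supported on $j+M\mathbb Z$. Thus $C_1$ contains only frequencies of absolute value at least $n$, and it is orthogonal to every coordinate of $C_0$ except $bt$. Moreover,
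\begin{equation}\label{eqn:band}
\int_0^1C_1C_1^T=\frac{b^2}{2n^2}I,\qquad\|C_1(t)\|\lesssim n^{-1/2},\qquad\|C_1'(t)\|\lesssim n^{1/2}.
\end{equation}
Let $v$ be a unit vector whose span contains $\int_0^1tC_1(t)\,dt$. For a linear isometry $O:\bbR^{2n}\to\bbR^p$, let $C_O=(C_0,OC_1)$. This curve is congruent to $C$. We denote its image by $\Gamma_O$ and the law of one noisy sample by $P_O$. We use two priors.
\begin{enumerate}
\item[(I)] $p=d-M+2n\geq d/3$, and $O$ is uniformly random.
\item[(II)] $p=2n$, and $O$ is uniform among the orthogonal maps that fix $v$.
\end{enumerate}
Under (II), all the curves have the same first two moments.

\begin{lem}\label{lem:smallball}
Under either prior, every set $E$ satisfies $\mathbb P(d_H(\Gamma_O,E)\leq\ep)\leq e^{-p(n-1)}$.
\end{lem}
\begin{proof}
By (\ref{eqn:band}), the mean squared distance from $C_1(t)$ to any subspace of dimension at most $n$ is at least $b^2/(2n)$. We can therefore choose times $s_1,\dots,s_{n-1}$ such that each $C_1(s_a)$ is at distance $\gtrsim n^{-1/2}$ from the span of $v,C_1(s_1),\dots,C_1(s_{a-1})$. Given the restriction of $O$ to this span, $OC_1(s_a)$ is uniform on a sphere of radius $\gtrsim n^{-1/2}$ and dimension at least $p/2-1$.

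It suffices to bound the probability that $d_H(\Gamma_O,\Gamma_{O'})\leq2\ep$ for a fixed $O'$. On this event, each $C_O(s_a)$ is within $2\ep$ of some $C_{O'}(t)$. Then $\|C(s_a)-C(t)\|\lesssim n^{-1/2}$, so $|s_a-t|\lesssim1/n$ by Lemma \ref{lem:basic}. Hence $OC_1(s_a)$ is within $2\ep$ of a fixed arc of length $O(n^{-1/2})$. It thus lies in one of $O(1/(\ep\sqrt n))$ fixed balls of radius $3\ep$. This has conditional probability at most $O(\ep\sqrt n)^{p/2-2}$, which is at most $e^{-p}$ when $c_0$ and $\ep$ are small. Multiply over $a$.
\end{proof}

\begin{prop}\label{prop:KL}
Let $Q$ be the law of a noisy sample from $(C_0,0)$, and let $\sigma>0$. Then
\[\KL(P_O\|Q)\lesssim\begin{cases}n^{-1}\sigma^{-2}&\text{if }\sigma\leq\ep,\\ n^{-3}\sigma^{-6}&\text{if }\ep\leq\sigma\leq1,\\ n^{-3}\sigma^{-4}&\text{if }\sigma\geq1.\end{cases}\]
Under \textup{(II)}, we also have $\KL(P_O\|P_I)\lesssim n^{-3}\sigma^{-6}$ for $\sigma\geq1$.
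\end{prop}
\begin{proof}
By convexity, $\KL(P_O\|Q)\leq\sup_t\|C_1(t)\|^2/(2\sigma^2)$. This is the first case.

Let $\phi$ be the noise density. Suppose that $\alpha$ and $\beta$ are compactly supported, and that $\beta$ has mean zero and lies in a ball of radius $O(\sigma)$. Jensen's inequality gives $\beta*\phi\gtrsim\phi$. Expanding the identity $\int\phi(y-x)\phi(y-x')/\phi(y)\,dy=e^{\inner{x}{x'}/\sigma^2}$, as in \cite[Appendix C]{LK}, gives
\begin{equation}\label{eqn:chi}
\KL(\alpha*\phi\|\beta*\phi)\leq\chi^2(\alpha*\phi\|\beta*\phi)\lesssim\sum_{k\geq1}\frac{\|m_k(\alpha)-m_k(\beta)\|^2}{k!\,\sigma^{2k}}.
\end{equation}

Assume $\sigma\geq\ep$, and divide $[0,1]$ into $\lceil\sigma^{-2}\rceil$ intervals of equal length $\ell$. Then $\ell\asymp\min(1,\sigma^2)\gtrsim1/n$. By convexity it suffices to treat $t$ uniform on one of these intervals, $J$. Let $Z$ be $C_0$ minus its mean on $J$, so that $\|Z\|\lesssim\sqrt\ell$ on $J$. Let $\alpha$ and $\beta$ be the laws of $(Z,OC_1)$ and $(Z,0)$. We claim that
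\begin{equation}\label{eqn:momdiff}
\|m_k(\alpha)-m_k(\beta)\|^2\leq O(1)^k\,\ell^{k-3}n^{-3}.
\end{equation}
Take independent $t,t'\in J$, and put $z=\inner{Z(t)}{Z(t')}$ and $w=\inner{C_1(t)}{C_1(t')}$. Both are $O(\ell)$. The left side of (\ref{eqn:momdiff}) equals
\[\bbE[(z+w)^k-z^k]\leq k\,\bbE[z^{k-1}w]+O(1)^k\ell^{k-2}\,\bbE w^2.\]
Extending the integral over $t'$ to $[0,1]$ and using (\ref{eqn:band}) gives $\bbE w^2\lesssim\ell^{-1}n^{-3}$.

For the other term, let $G=\mathbf 1_JZ^{\otimes(k-1)}$, extended periodically. The H\"older bound on $C_0$, together with the size of the jumps at the ends of $J$, gives $\|G(\cdot+s)-G\|_2^2\leq O(1)^k\ell^{k-1}s$. By Bessel's inequality and Parseval's identity,
\begin{align*}
\ell^2\,\bbE[z^{k-1}w]=\Big\|\int_0^1G\otimes C_1\Big\|^2&\lesssim n^{-2}\sum_{|q|\geq n}\|\widehat G(q)\|^2\\
&\lesssim n^{-1}\int_0^{1/n}\|G(\cdot+s)-G\|_2^2\,ds\leq O(1)^k\ell^{k-1}n^{-3}.
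\end{align*}
This proves (\ref{eqn:momdiff}).

For $\sigma\leq1$, summing (\ref{eqn:chi}) gives $O(\ell^{-3}n^{-3})$. For $\sigma\geq1$ we have $J=[0,1]$, and the term $k=1$ vanishes. Under (II), we compare $(Z,OC_1)$ with $(Z,C_1)$. The terms $k=1,2$ vanish, and the others obey (\ref{eqn:momdiff}) by the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
We use Fano's inequality in the following form (see \cite{DW}). Suppose that each possible output is correct with prior probability at most $e^{-H}$, and that every $P_O$ has divergence at most $\kappa$ from one fixed law. Then any estimator succeeds with probability at most $(N\kappa+\log2)/H$.

By Lemma \ref{lem:smallball} and Proposition \ref{prop:KL}, prior (I) gives $N\gtrsim d\sigma^2n^2$, $N\gtrsim d\sigma^6n^4$ and $N\gtrsim d\sigma^4n^4$ in the three ranges of $\sigma$. Prior (II) gives $N\gtrsim\sigma^6n^5$ for $\sigma\geq1$.

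Finally, choose a vertex time $t_*$ with $4K_0^2\ep^2<t_*\lesssim\ep^2$, and replace $C(t)$ by $2C(t_*)-C(t)$ for $t\leq t_*$. This only changes the signs of some edges, so the new curve is in the class. By the chord condition, its starting point is at distance at least $\sqrt{t_*}/K_0>2\ep$ from $\Gamma$. The two laws of $N$ samples are within $Nt_*$ in total variation, so $N\gtrsim\ep^{-2}$.

Since $d\geq\ep^{-2}$, these bounds cover the largest term of $\Psi$ for every $\sigma$.
\end{proof}

\section{Localization from the Third Moment}\label{sec:local}
The number of samples needed to estimate $(u,v)\mapsto\int fuv$ on a space of dimension $D$ is proportional to $D\|\nabla f\|^2$. A function that isolates an arc of radius $r$ has gradient of order $1/r$, which is expensive when $r$ is small. However, at time resolution $\eta$, the functions living on such an arc span only about $r^2/\eta$ dimensions. If we shrink the arc and the space together, then $D\|\nabla f\|^2$ stays of order $1/\eta$. We show that each shrinking step multiplies the approximation error by a constant that does not depend on the ratio of the radii.

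\subsection{Scales, Copies and Windows}\label{sec:setup}
Assume the hypotheses of Theorem \ref{thm:main}(b). Let $r_l=R^{-l}$, where $R=R(K,\gamma)$ is a large constant. There is one stage for each $i\geq0$ with $r_i>\ep$. Stage $i$ receives finite sets $\calN_0,\dots,\calN_i$ with
\begin{equation}\label{eqn:nets}
d_H(\calN_l,\Gamma)\leq r_l,\qquad\log|\calN_l|\lesssim_R l,
\end{equation}
and it produces $\calN_{i+1}$. We start from $\calN_0=\{0\}$.

We need fresh noise at each step, while the hidden points must stay the same. A standard Gaussian splitting provides this. For each sample $y$, draw independent $\zeta_1,\dots,\zeta_q\sim N(0,q\sigma^2I)$, with average $\bar\zeta$, and form the points $y+\zeta_a-\bar\zeta$. Given $\tau$, these are $q$ independent observations of $C(\tau)$ with noise level $s=\sigma\sqrt q$. We call them \emph{copies}, and we will use $q\lesssim\log^2N$ of them. Let $\Lambda$ be a sufficiently large multiple of $\log N$, depending on $K$ and $R$.

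We condition on the $\tau^{(j)}$. By (\ref{eqn:N}) and Chernoff's bound, with probability $1-N^{-2}$ every interval of length at least $\ep^{2+\gamma/5}$ holds between half and twice its expected number of them. We assume that this is so.

Now fix a stage $i$ and a center $x\in\calN_i$. Put
\[r=r_i,\qquad\eta=\ep^{\gamma/5}r^2,\qquad I(a)=\{t:\|C(t)-x\|\leq a\}.\]
Note that $1/M\leq\eta=o(r^2)$. By Lemma \ref{lem:basic}, for $a\geq r$ the set $I(a)$ is nonempty and lies in an interval of length $O(a^2)$.

We first discard the samples that are visibly far from $x$. Let $k$ be the largest $l\leq i$ with $r_l\geq s\sqrt\Lambda$, or $0$ if there is none, and put $\varrho=r_k$. If $k=0$, keep every sample. Otherwise, keep a sample when the point of $\calN_i$ nearest to a fresh copy of it lies within $6\varrho$ of $x$.

To see what is kept, let $X$ be the hidden point, $s\xi$ the noise of the copy, and $z$ that nearest point. Fix $z_0\in\calN_i$ within $r$ of $X$. With probability at least $1-N|\calN_i|e^{-\Lambda/2}$, every sample satisfies
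\[\|z-X\|^2-r^2\leq2s\inner{\xi}{z-z_0}\leq2s\sqrt\Lambda\,(\|z-X\|+r),\]
and hence $\|z-X\|\leq3\varrho$. So we keep every sample with $\tau\in I(3\varrho)$, and none with $\tau\notin I(9\varrho)$. This is also true when $k=0$. Define
\[\mu=\frac1N\sum_{j\text{ kept}}\delta_{\tau^{(j)}},\]
which has mass $O(\varrho^2)$. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

Suppose that $w\in H^1$ has a zero within distance $\omega\leq K\eta$ of each point of a set $J$. Then $w(t)^2\leq\omega\int_{t-\omega}^{t+\omega}(w')^2$ on $J$. Since intervals of length $2\omega$ have mass $O(\eta)$, we get
\begin{equation}\label{eqn:poincare}
\int_Jw^2\,d\mu\lesssim\omega\eta\,\|w'\|_2^2.
\end{equation}

\subsection{Affine Bumps}
\begin{lem}\label{lem:bump}
There is $A=A(K)$ such that, for $k<l\leq i$, a convex program finds an affine $f_l$ with $\|\nabla f_l\|\leq1/r_l$ and
\[|f_l|\leq2\text{ on }[0,1],\qquad f_l\geq\tfrac78\text{ on }I(3r_l),\qquad f_l\leq\tfrac18\text{ off }I(Ar_l).\]
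\end{lem}
\begin{proof}
We require $\|\nabla f_l\|\leq1/(40r_l)$. At each $z\in\calN_l$ we require $f_l(z)\in[-0.1,1.1]$, with $f_l(z)\geq0.9$ if $\|z-x\|\leq4r_l$, and $f_l(z)\leq0.1$ if $\|z-x\|>(A-1)r_l$. By (\ref{eqn:nets}), every solution has the stated properties.

For feasibility, let $g$ be a trapezoid that equals $1$ on the smallest interval containing $I(5r_l)$ and has ramps of length $ar_l^2$. Choose $a=a(K)$ so that $K\|g'\|_2\leq1/(40r_l)$. Then choose $A$ so that $g=0$ off $I((A-2)r_l)$. Since $\|u_g-g\|_\infty=o(1)$, the function $u_g$ is a solution.
\end{proof}
We take $R\geq A$, so that $I(Ar_{l+1})\subset I(3r_l)$.

\subsection{Unbiased Estimators and Nested Subspaces}\label{sec:spaces}
Give the affine functions the Euclidean norm
\[|u|=\big(\|\nabla u\|^2+u(x)^2/\varrho^2\big)^{1/2}.\]
For affine $f,u,v$, let $T_f(u,v)=\int fuv\,d\mu$. Using three fresh copies $y_1,y_2,y_3$ of each sample, let $\hT_f(u,v)$ be the symmetrization in $u,v$ of
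\[\frac1N\sum_{j\text{ kept}}f(y_1^{(j)})\,u(y_2^{(j)})\,v(y_3^{(j)}).\]
The following bound is proved in Appendix \ref{sec:conc}.

\begin{prop}\label{prop:conc}
Let $f$ and a space $U$ of affine functions be chosen independently of the three copies. Assume one of the following.
\begin{enumerate}
\item $f=1$.
\item For some $k\leq l\leq i$, we have $\dim U\lesssim r_l^2/\eta$, $\|f\|_\infty\lesssim_R1$ and $\|\nabla f\|\lesssim_R1/r_l$.
\end{enumerate}
If $B$ in \textup{(\ref{eqn:N})} is large enough, then with probability $1-O(Ne^{-\Lambda/2})$,
\begin{equation}\label{eqn:E}
|\hT_f(u,v)-T_f(u,v)|\leq\tfrac1{100}\eta^2|u||v|\qquad\text{for all }u,v\in U.
\end{equation}
\end{prop}

We assume from now on that (\ref{eqn:E}) holds each time we invoke it. Compute $\hT_1$ once, on the space of all affine functions. Let $W_k$ be the span of its eigenvectors, relative to $|\cdot|$, with eigenvalue at least $\eta^2$. Let $\Pi$ be the $|\cdot|$-orthogonal projection onto $W_k$. By (\ref{eqn:E}),
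\begin{equation}\label{eqn:JB}
\|u-\Pi u\|_\mu\leq2\eta|u|\ \text{ for affine }u,\qquad|w|\leq2\|w\|_\mu/\eta\ \text{ for }w\in W_k.
\end{equation}
In particular $\hT_1$ is an inner product on $W_k$. Its norm, which we can compute and which we denote by $\|\cdot\|_{\hat\mu}$, is within three percent of $\|\cdot\|_\mu$. Lemma \ref{lem:basic}, (\ref{eqn:poincare}) and (\ref{eqn:JB}) show that every $g\in H^1$ satisfies
\begin{equation}\label{eqn:approx}
\|g-\Pi u_g\|_\mu+\eta\,|\Pi u_g|\lesssim\eta\,\|g\|_{(k)},\qquad\text{where }\|g\|_{(l)}=\|g'\|_2+\|g\|_\infty/r_l.
\end{equation}
The norms $\|\cdot\|_{(l)}$ increase with $l$.

Given $W_l\subset W_k$ and an affine $f$, define the operator $\hA_f$ on $W_l$ by
\[\hT_1(\hA_fw,v)=\hT_f(w,v)\qquad\text{for all }v,w\in W_l.\]
It is self-adjoint for $\hT_1$. For $k\leq l<i$, let $W_{l+1}\subset W_l$ be the span of the eigenvectors of $\hA_{f_{l+1}}$ with eigenvalue greater than $1/3$. The next lemma shows, by induction on $l$, that Proposition \ref{prop:conc} applies at every step.

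\begin{lem}\label{lem:dim}
For $k\leq l\leq i$, we have $\dim W_l\lesssim r_l^2/\eta$.
\end{lem}
\begin{proof}
There is an interval $J$ of length $O(r_l^2)$ with $\int_Jw^2\,d\mu\geq\|w\|_\mu^2/16$ for all $w\in W_l$. For $l=k$, take one that contains the support of $\mu$. For $l>k$, take one that contains $I(Ar_l)$. Indeed, (\ref{eqn:E}) and (\ref{eqn:JB}) give $\int f_lw^2\,d\mu\geq\|w\|_\mu^2/4$, while $f_l\leq2$ on $J$ and $f_l\leq1/8$ off $J$.

Place a grid of spacing $\omega\leq\eta$ in $J$. If $w\in W_l$ vanishes on the grid, then (\ref{eqn:poincare}) and (\ref{eqn:JB}) give
\[\|w\|_\mu^2\lesssim\omega\eta\,|w|^2\lesssim(\omega/\eta)\|w\|_\mu^2.\]
When $\omega$ is a small multiple of $\eta$, this forces $w=0$. So $\dim W_l$ is at most the number of grid points.
\end{proof}

\subsection{Approximate Multiplication}
Let $\calH_k=H^1$. For $l>k$, let $\calH_l$ consist of the $g\in H^1$ that vanish wherever $f_l\leq1/2$. These spaces are nested, and each is closed under multiplication by $H^1$ functions. We say that $W_l$ has \emph{defect} $\delta$ if $\delta\geq\eta$ and
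\[\inf_{w\in W_l}\|g-w\|_\mu\leq\delta\|g\|_{(l)}\qquad\text{for all }g\in\calH_l.\]
By (\ref{eqn:approx}), $W_k$ has defect $O(\eta)$.

\begin{lem}\label{lem:mult}
Let $W_l$ have defect $\delta$. Let $f$ be affine with $\|f\|_\infty\leq F$ and $\|\nabla f\|\leq F/r_{l+1}$, and assume \textup{(\ref{eqn:E})} on $W_l$. Let $h$ be smooth and compactly supported. Then for all $g\in\calH_l$ and $w\in W_l$,
\[\|h(\hA_f)w-h(f)g\|_\mu\leq A'\big(\|w-g\|_\mu+\delta\|g\|_{(l+1)}\big),\]
where $A'$ depends only on $K$, $F$ and $h$.
\end{lem}
\begin{proof}
In this proof the implied constants depend on $K$, $F$ and $h$. Let $P$ be the $L^2(\mu)$-orthogonal projection onto $W_l$, and let $G\in\calH_l$. By (\ref{eqn:JB}) and (\ref{eqn:approx}),
\[|PG|\leq|\Pi u_G|+\frac2\eta\|PG-\Pi u_G\|_\mu\lesssim\frac\delta\eta\|G\|_{(l)}.\]
We also have $fG\in\calH_l$ and $\|fG\|_{(l+1)}\lesssim\|G\|_{(l+1)}$. For $v\in W_l$, two applications of (\ref{eqn:E}) give
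\begin{align*}
\big|\hT_1(\hA_fPG-P(fG),v)\big|&\leq\Big|\int f\,(PG-G)\,v\,d\mu\Big|+\eta^2\big(|PG|+|P(fG)|\big)|v|\\
&\lesssim\delta\,\|G\|_{(l+1)}\|v\|_\mu.
\end{align*}
Therefore
\begin{equation}\label{eqn:residual}
\|\hA_fPG-P(fG)\|_\mu\lesssim\delta\|G\|_{(l+1)}.
\end{equation}
This extends to complex $G$ by taking real and imaginary parts.

Let $G_\theta=e^{\mathrm i\theta f}g$, so that $\|G_\theta\|_{(l+1)}\lesssim(1+|\theta|)\|g\|_{(l+1)}$. For real $\omega$,
\[\frac{d}{d\theta}\,e^{\mathrm i(\omega-\theta)\hA_f}PG_\theta=\mathrm i\,e^{\mathrm i(\omega-\theta)\hA_f}\big(P(fG_\theta)-\hA_fPG_\theta\big).\]
The exponentials preserve $\|\cdot\|_{\hat\mu}$. Integrating from $0$ to $\omega$, using (\ref{eqn:residual}), and adding $\|PG_\omega-G_\omega\|_\mu$, we get
\[\|e^{\mathrm i\omega\hA_f}Pg-e^{\mathrm i\omega f}g\|_\mu\lesssim(1+|\omega|)^2\,\delta\|g\|_{(l+1)}.\]
Integrating against the Fourier transform of $h$ proves the lemma for $w=Pg$. The general case follows because $h(\hA_f)$ has bounded norm and $\|w-Pg\|_\mu\leq\|w-g\|_\mu$.
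\end{proof}

Fix a smooth, compactly supported $h:\bbR\to[0,1]$ with $h=0$ on $(-\infty,1/2]$ and $h=1$ on $[3/4,2]$. Define linear maps $L_l$ from the affine functions to $W_l$ by
\begin{equation}\label{eqn:L}
L_k=\Pi,\qquad L_{l+1}=h(\hA_{f_{l+1}})L_l.
\end{equation}
Let $|u|_*=(\|\nabla u\|^2+u(x)^2/r^2)^{1/2}$, and note that $|u|\leq|u|_*$. The main result of this section is that $L_i$ multiplies by a cutoff around $x$.

\begin{prop}\label{prop:local}
If $R=R(K,\gamma)$ is large enough, then $W_i$ has defect $o(r^2)$. Moreover, there is $\chi\in\calH_i$ with values in $[0,1]$, equal to $1$ on $I(3r)$ and to $0$ off $I(O(r))$, such that every affine $u$ satisfies
\[\|L_iu-\chi u\|_\mu=o(r^2)\,|u|_*,\qquad\|\chi u\|_{(i+1)}\lesssim_R|u|_*.\]
\end{prop}
\begin{proof}
Let $\tilde h$ be smooth and compactly supported, with $\tilde h=0$ on $(-\infty,1/3]$ and $\tilde h=1$ on $[1/2,2]$. If $g\in\calH_{l+1}$, then $\tilde h(f_{l+1})g=g$. Also, $\tilde h(\hA_{f_{l+1}})$ maps into $W_{l+1}$. Apply Lemma \ref{lem:mult} with $F=2$ and with $w$ the point of $W_l$ nearest to $g$. It shows that $W_l$ has defect $\delta_l=A_1^{l+1}\eta$, where $A_1$ depends on $K$ but not on $R$.

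Let $\chi_k$ be a trapezoid that equals $1$ on the smallest interval containing $I(9\varrho)$ and has ramps of length $\varrho^2$. For $l>k$, let $\chi_l=h(f_l)$. Then $\chi_l\in\calH_l$ and $\chi_{l+1}=h(f_{l+1})\chi_l$. We have $\|\chi_l'\|_2\lesssim1/r_l$, and the values of $u$ on the support of $\chi_l$ are $O(r_l|u|_*)$. Hence
\[\|\chi_lu\|_{(l+1)}\lesssim R\,|u|_*.\]
Put $E_l=\|L_lu-\chi_lu\|_\mu$. Then $E_k\leq2\eta|u|_*$ by (\ref{eqn:JB}). After enlarging $A_1$, Lemma \ref{lem:mult} gives
\[E_{l+1}\leq A_1\big(E_l+R\,\delta_l|u|_*\big).\]
It follows that $E_i\lesssim R(2A_1)^i\eta|u|_*$.

Choose $R$ with $R^{\gamma/10}\geq2A_1$. Since $R^i<1/\ep$, we have $(2A_1)^i\eta\leq\ep^{\gamma/10}r^2$. This proves the proposition with $\chi=\chi_i$.
\end{proof}

\section{A Third Moment-Based Recovery Algorithm}\label{sec:algo}
It remains to improve the accuracy near $x$ from $r$ to $r/R$. We do this by trying a bounded number of narrower bumps and testing each one. Put $\beta=r_{i+1}/A_2$, where $A_2=A_2(K)$ is a large constant.

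\subsection{Candidate Bumps}\label{sec:cand}
Consider the convex set
\[\calF=\big\{f\text{ affine}:\ \|\nabla f\|\leq2K/\beta,\ \ |f(z)|\leq1+2Kr/\beta\text{ for all }z\in\calN_i\big\}.\]
Its elements satisfy $\|f\|_\infty\lesssim_R1$ and $|f|_*\lesssim_R1/r$.

\begin{lem}\label{lem:net}
For any constant $\kappa=\kappa(K,R)>0$, we can compute a set $\calF_0\subset\calF$ with $|\calF_0|\lesssim_R1$ such that every $u\in\calF$ has $\|L_i(u-f)\|_\mu\leq\kappa r$ for some $f\in\calF_0$.
\end{lem}
\begin{proof}
The support of $\chi$ lies in an interval of length $O(r^2)$. If an affine $u$ vanishes at $p$ equally spaced times in this interval, then its values there are $O(r\|\nabla u\|/\sqrt p)$. By Proposition \ref{prop:local},
\[\|L_iu\|_{\hat\mu}\lesssim(p^{-1/2}+o(1))\,r^2|u|_*.\]
This bounds the $(p+1)$st singular value of $L_i$, as a map from $|\cdot|_*$ to $\|\cdot\|_{\hat\mu}$. The first singular value is $O(r^2)$.

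For some $p\lesssim_R1$, the set $L_i\calF$ therefore lies within $\kappa r/4$ of the span of the top $p$ left singular vectors, and it has radius $\lesssim_Rr$. Cover its projection onto that span by $\lesssim_R1$ cubes of diameter $\kappa r/4$. For each cube, select one $f\in\calF$ for which $L_if$ projects into the cube, if there is one. Each selection is a convex feasibility problem.
\end{proof}

\subsection{Testing a Candidate}\label{sec:test}
For $f\in\calF_0$, form $\hA_f$ on $W_i$ from fresh copies. Put $L^f=h(\hA_f)L_i$ and $\psi=h(f)\chi$. By Lemma \ref{lem:mult} and Proposition \ref{prop:local},
\begin{equation}\label{eqn:Lf}
\|L^fu-\psi u\|_\mu=o(r^2)\,|u|_*\qquad\text{for all affine }u.
\end{equation}
We \emph{accept} $f$ if $\|L^f1\|_{\hat\mu}\geq\beta/4$ and there is a point $z$ with $\|z-x\|\leq2r$ such that
\begin{equation}\label{eqn:test}
\|L^fu\|_{\hat\mu}\leq3K\beta^2\|\nabla u\|\qquad\text{for all affine }u\text{ with }u(z)=0.
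\end{equation}
In that case we record one such $z$. Condition (\ref{eqn:test}) bounds the operator norm of a matrix that is affine in $z$, so it is convex. We have $|1|_*=1/r$, and $|u|_*\leq3\|\nabla u\|$ for the functions in (\ref{eqn:test}). The errors (\ref{eqn:Lf}) in the two tests are thus $o(\beta)$ and $o(\beta^2)\|\nabla u\|$.

\begin{prop}\label{prop:refine}
Let $\kappa$ be a small enough multiple of $(\beta/r)^2$. Then every recorded point is within $O(\beta)$ of $\Gamma$, and every $C(t)$ with $t\in I(r)$ is within $O(\beta)$ of a recorded point. The implied constants do not depend on $A_2$.
\end{prop}
\begin{proof}
Suppose that $f$ is accepted with the point $z$. By (\ref{eqn:Lf}), the probability measure $\pi=\psi^2\mu/\|\psi\|_\mu^2$ satisfies
\begin{equation}\label{eqn:var}
\int\inner{e}{C(t)-z}^2\,d\pi(t)\lesssim\beta^2\qquad\text{for all unit vectors }e.
\end{equation}
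Choose $a\leq a'$ so that each of $[0,a]$, $[a,a']$ and $[a',1]$ has $\pi$-mass at least $1/3$. We claim that $a'-a\lesssim\beta^2$. If $a'-a\geq\beta^2$, let $g$ be the ramp that rises from $0$ to $1$ on $[a,a']$. Then $\|u_g-g\|_\infty=o(1)$, so $u_g$ has variance $\gtrsim1$ under $\pi$. By (\ref{eqn:var}), this variance is $\lesssim\beta^2\|\nabla u_g\|^2\lesssim\beta^2/(a'-a)$. The claim follows.

The $\pi$-average of $C$ over $[a,a']$ is therefore within $O(\beta)$ of $C(a)$. By (\ref{eqn:var}) it is also within $O(\beta)$ of $z$. This proves the first assertion.

Now let $t\in I(r)$. Let $g$ be the hat function centered at $t$, with height $1$ and half-width $\beta^2$. Then $\|u_g-g\|_\infty=o(1)$ and $u_g\in\calF$. The function $\psi_0=h(u_g)$ equals $1$ within distance $\beta^2/5$ of $t$ and vanishes beyond distance $\beta^2$. On its support, $\chi=1$ and all samples are kept. Thus
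\[\|\psi_0\|_\mu\geq\beta/\sqrt{10},\qquad\|\psi_0u\|_\mu\leq2K\beta^2\|\nabla u\|\quad\text{if }u(C(t))=0.\]
Choose $f\in\calF_0$ for $u_g$ as in Lemma \ref{lem:net}. Since $h$ is Lipschitz,
\[\|\psi-\psi_0\|_\mu\lesssim\|\chi(f-u_g)\|_\mu\leq\kappa r+o(r).\]
If $u(C(t))=0$, then the values of $u$ on the support of $\chi$ are $O(r\|\nabla u\|)$. So, by our choice of $\kappa$, the candidate $f$ is accepted and $C(t)$ satisfies (\ref{eqn:test}).

Let $z$ be the recorded point, and let $e$ be a unit vector. Apply (\ref{eqn:test}) to $\inner{e}{\cdot-z}$ and to $\inner{e}{\cdot-C(t)}$. Their difference is constant, so
\[|\inner{e}{z-C(t)}|\,\|L^f1\|_{\hat\mu}\leq6K\beta^2.\]
Hence $\|z-C(t)\|\leq24K\beta$.
\end{proof}

\subsection{The Full Algorithm}
\begin{alg}\label{alg:full}
Split the samples into copies and set $\calN_0=\{0\}$. For $i=0,1,\dots$, as long as $r_i>\ep$, carry out the following steps for every $x\in\calN_i$.
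\begin{enumerate}
\item Select the samples to keep (\S\ref{sec:setup}), and compute $\hT_1$ and $W_k$ (\S\ref{sec:spaces}).
\item For $l=k+1,\dots,i$, find $f_l$ (Lemma \ref{lem:bump}), diagonalize $\hA_{f_l}$ on $W_{l-1}$, and form $W_l$ and $L_l$ as in \S\ref{sec:spaces} and (\ref{eqn:L}).
\item Compute $\calF_0$ (\S\ref{sec:cand}) and test each of its elements (\S\ref{sec:test}).
\end{enumerate}
Let $\calN_{i+1}$ be the set of all points recorded at stage $i$. Return the last of these sets.
\end{alg}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Assume (\ref{eqn:nets}) up to index $i$. Every point of $\Gamma$ is within $r_i$ of some $x\in\calN_i$. If $A_2$ is large enough, Proposition \ref{prop:refine} gives $d_H(\calN_{i+1},\Gamma)\leq r_{i+1}$. Lemma \ref{lem:net} gives $|\calN_{i+1}|\lesssim_R|\calN_i|$. So (\ref{eqn:nets}) persists, and the last set has error at most $\ep$.

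Within a stage, all centers can use the same copies for the same step, and so can all candidates. Each stage then uses $O(i+1)$ copies, and $q\lesssim\log^2N$ copies suffice. The total number of centers, steps and candidates is polynomial in $1/\ep\leq N$. This gives the bound on the running time. It also lets us take a union bound over the selections of samples and the uses of Proposition \ref{prop:conc}. When $\Lambda$ is a large enough multiple of $\log N$, the total failure probability is at most $1/N$.
\end{proof}

\section{Conclusion and Future Work}
For regular curves, one formula gives the sample complexity from the noiseless case to arbitrarily large noise, and a polynomial time method of moments attains it up to lower order factors. The low noise regime ends when $\sigma$ reaches the target accuracy. The third moment becomes the main cost when $\sigma$ exceeds $\ep\sqrt d$.

Several questions remain. We do not know whether the factor $\ep^{-\gamma}$ can be removed. The theorem does not cover accuracies at or below the length of one segment, and it estimates the image of the curve rather than its parameterization. The constants in Algorithm \ref{alg:full} are large, and we have not tested it numerically. It would also be interesting to find the corresponding phase diagram for surfaces.

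\appendix
\section{Proof of Proposition \ref{prop:conc}}\label{sec:conc}
Let $D=\dim U$ and $\Delta=\sqrt{(D+\Lambda)/N}$. It suffices to bound the error for $u,v$ in a $1/4$-net of the unit sphere of $U$, which has at most $9^D$ points. On the support of $\mu$, the values of such $u$ and $v$ are $O(\varrho)$. Hence $\|u\|_\mu,\|v\|_\mu\lesssim\varrho^2$ and $\|uv\|_\mu\lesssim\varrho^3$.

Write $\tilde f,\tilde u,\tilde v$ for the values of $f,u,v$ at the three copies. Gaussian and $\chi^2$ tail bounds show that, with probability $1-O(Ne^{-\Lambda/2})$,
\[\max_j|\tilde f|\leq\|f\|_\infty+s\sqrt\Lambda\,\|\nabla f\|,\qquad\|\tilde u\|_\mu\lesssim\varrho^2+s\varrho+s\Delta\]
for every $u$ in the net. Before symmetrization, the error equals
\[\int\tilde f\tilde u\,(\tilde v-v)\,d\mu+\int\tilde fv\,(\tilde u-u)\,d\mu+\int uv\,(\tilde f-f)\,d\mu.\]
Each integral is a centered Gaussian, given the other two copies. The standard deviations are at most $s/\sqrt N$ times $\|\tilde f\tilde u\|_\mu$, $\|\tilde fv\|_\mu$ and $\|\nabla f\|\|uv\|_\mu$ respectively. A union bound over the net gives
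\begin{equation}\label{eqn:raw}
\sup_{|u|=|v|=1}|(\hT_f-T_f)(u,v)|\lesssim s\Delta\Big(\|f\|_\infty+\sqrt\Lambda\,(\varrho+s)\|\nabla f\|\Big)\big(\varrho^2+s\varrho+s\Delta\big).
\end{equation}

In case (1), $\Delta\lesssim\sqrt{\Lambda d/N}$, and the right side is $s\Delta\varrho(\varrho+s)+(s\Delta)^2$. If the first term is at most a small multiple of $\eta^2$, then so is the second, because $\varrho^2\geq\eta$.

In case (2), $\Delta\lesssim r_l\sqrt{\Lambda/(\eta N)}$, which is $O(\varrho)$ once $N\geq\Lambda/\eta$. The right side of (\ref{eqn:raw}) is then $\lesssim_R\Lambda s\varrho(\varrho+s)^2/\sqrt{\eta N}$.

So (\ref{eqn:E}) holds in both cases if $N$ is a large enough multiple of
\begin{equation}\label{eqn:need}
\Lambda^2\left[\frac1\eta+\frac{s^2\varrho^2(\varrho+s)^2}{\eta^4}\left(d+\frac{(\varrho+s)^2}{\eta}\right)\right].
\end{equation}

Put $\tilde\sigma=s\sqrt\Lambda\lesssim_R\sigma\log^{3/2}N$. The definition of $k$ gives $\varrho\lesssim_R\min(1,r+\tilde\sigma)$. Recall that $\eta=\ep^{\gamma/5}r^2$. If $\tilde\sigma\leq r$, the bracket in (\ref{eqn:need}) is
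\[\lesssim_R\ep^{-\gamma}\big(r^{-2}+d\tilde\sigma^2r^{-4}\big).\]
If $\tilde\sigma\geq r$, it is
\[\lesssim_R\ep^{-\gamma}\Big(r^{-2}+\min(\tilde\sigma^6,\tilde\sigma^4)\,r^{-8}\big(d+\tilde\sigma^2r^{-2}\big)\Big).\]
In both cases it is $\lesssim_R\ep^{-\gamma}\Psi(r,\tilde\sigma,d)$. Since $r>\ep$, we have $\Psi(r,\tilde\sigma,d)\lesssim_R\Psi(\ep,\sigma,d)\log^9N$. Thus (\ref{eqn:need}) is $\lesssim_R\ep^{-\gamma}\Psi(\ep,\sigma,d)\log^{11}N$, and (\ref{eqn:N}) suffices. \qed

\end{document}
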